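# Space-Time Lower Bounds for the 4-Cycle and for Joins with Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deeds, Merkl, Pichler and Suciu evaluate the 4-cycle sum-product query in time $\tilde O(|D|^{3/2})$ and space $O(|D|^{1/2})$, and they propose extending space-efficient evaluation to degree constraints. We prove limits on both, for read-only inputs that are sorted in every attribute order and carry no other index. For algorithms that use the semiring as a black box, the best space exponent for the 4-cycle at time $\tilde O(|D|^{3/2})$ lies between $1/7$ and $1/6$. For arbitrary randomized algorithms, we give joins with keys whose input size and polymatroid bound are at most $n$, but for which listing the answers needs a space-time product of $\Omega(n^{2-\varepsilon})$. For every $0<\alpha<1$, we also give Boolean queries with keys that can be decided on inputs of size $n$ in time and space $\tilde O(n^{\alpha+\varepsilon})$, but need time $\Omega(n^{1-\varepsilon})$ in space $n^{\alpha-\varepsilon}$. No complexity assumption is used. Finally, we deduce from the recent subcubic min-plus product that the Triple $k$-Clique Conjecture fails for every even $k\ge6$ with polynomially bounded integer weights.

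## 1 Introduction

Many conjunctive queries (CQs) and sum-product queries (SPQs) can be evaluated with far less memory than time. Generic Join lists the answers of a full CQ within the AGM bound and keeps only a constant number of values [5, 17]. For queries with aggregation, Deeds, Merkl, Pichler and Suciu [8] developed a hierarchy of plans, based on pseudo-trees and caches, that trade space against time. They prove no lower bounds beyond their own plan classes, and they point out that the known ones do not constrain SPQs.

Their plans stop at the fractional hypertree width. As a first step toward the smaller submodular width, they compute

$$Q_\square()\leftarrow E_1(A_1,A_2)\otimes E_2(A_2,A_3)\otimes E_3(A_3,A_4)\otimes E_4(A_1,A_4)$$

in time $\tilde O(|D|^{3/2})$ and space $O(|D|^{1/2})$. They note that a general theory would have to handle degree constraints. Two questions follow. Can the 4-cycle be computed in the same time and constant space? Is there a counterpart of Generic Join that meets the polymatroid bound in small space? Backtracking search is such a counterpart for acyclic degree constraints [16]. For general constraints, the PANDA algorithm [1] materializes large intermediate relations.

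The usual source of unconditional lower bounds for SPQs is the theory of semiring circuits [10, 14, 15]. It cannot answer the first question, because on every database $O(|D|^{3/2})$ semiring operations on $O(1)$ registers suffice for $Q_\square$. The difficulty lies in finding the tuples to which these operations should be applied.

We analyze that difficulty as a collision-finding problem, using the method of Borodin and Cook [6] of cutting a run into intervals. The closest earlier work is in cryptography. Dinur [9] proved that the collision search of van Oorschot and Wiener [18] has the optimal tradeoff for finding many collisions in a random function. Abusalah et al. [2] nested collisions to build proofs of space. Hao, Huang and Liu [11] used nested collisions to show that an oracle problem with a short output can need large memory. Our Boolean queries also nest collisions. The additional task is to express the nesting as one fixed CQ whose constraints certify a small polymatroid bound.

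**Our Contributions.** We answer both questions negatively in the model of Sec. 2, where the input is read-only and its only indexes are its sort orders. Table 1 summarizes the results, with $S$ for space and $T$ for time.

| Problem | Upper bound | Lower bound | Lower bound holds for |
|---|---|---|---|
| 4-cycle in time $\tilde O(\lvert D\rvert^{3/2})$ | $S=O(\lvert D\rvert^{1/6})$ | $S=\tilde\Omega(\lvert D\rvert^{1/7})$ | black-box algorithms over $\mathbb N$ |
| 4-cycle in space $O(1)$ | $T=\tilde O(\lvert D\rvert^{5/3})$ | $T=\tilde\Omega(\lvert D\rvert^{13/8})$ | black-box algorithms over $\mathbb N$ |
| Listing the join of Cor. 4.5 | $S,T=\tilde O(n)$ | $ST=\Omega(n^{2-\varepsilon})$ | all algorithms |
| Boolean query of Cor. 4.6 | $S,T=\tilde O(n^{\alpha+\varepsilon})$ | $T=\Omega(n^{1-\varepsilon})$ if $S\le n^{\alpha-\varepsilon}$ | all algorithms |

**Table 1.** Summary of results. All lower bounds allow randomization.

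In Sec. 3 we show that the space exponent $1/2$ of [8] can be lowered to $1/6$, but not below $1/7$ by black-box algorithms. These algorithms are restricted only in how they treat annotations. They may hash, sample and compute freely on domain values.

In Sec. 4 we drop that restriction and add keys. We show that no worst-case optimal join algorithm for queries with keys can run in space $|D|^{1-\Omega(1)}$, even if its output is not counted. We also exhibit Boolean queries whose tradeoff is almost a step function: memory polynomially below the polymatroid bound is hardly better than none. This last result concerns running times that are at most linear in the size of the sorted input.

In Sec. 5 we turn to the conjecture that [8] proposes as a basis for conditional lower bounds. A short argument from the algorithm of Alman and Vassilevska Williams [3] refutes it for $k\ge6$ and polynomially bounded integer weights. The complete proofs of the theorems in Secs. 3 and 4 are in the appendix.

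## 2 Preliminaries

An SPQ has the form $Q(\mathbf X)\leftarrow\bigotimes_i R_i(\mathbf X_i)$. Tuples are annotated with elements of a commutative semiring, and the variables outside $\mathbf X$ are summed out. A CQ is an SPQ over the Boolean semiring. It is *full* if $\mathbf X$ contains all variables and *Boolean* if $\mathbf X=\emptyset$. Queries are fixed, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors.

We use two kinds of degree constraints: a cardinality bound $N_i$ for each relation, and at most one key per relation. A database is *legal* if it satisfies them. The *polymatroid bound* [1] is the maximum of $2^{h(\mathrm{var}(Q))}$ over all polymatroids $h$ with $h(\mathbf X_i)\le\log N_i$ and $h(\mathbf X_i)=h(\mathrm{key}_i)$. It bounds the size of the full join on every legal database.

Suppose that every variable of a join occurs in at least $g$ of its $m$ atoms. Shearer's inequality states that $g\cdot h(\bigcup_i\mathbf X_i)\le\sum_i h(\mathbf X_i)$ for every polymatroid $h$. If each relation has at most $M$ tuples, then the join has at most $M^{m/g}$ tuples, and Generic Join lists them in time $\tilde O(M^{m/g})$ and constant additional space [5, 17].

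**Model of computation.** Domain values are integers of $O(\log|D|)$ bits. Each relation is given as a read-only sorted array, once for every order of its attributes. A *probe* reads one row of one array in one step. In [8] the input is instead sorted in place. We supply all attribute orders for free, and any further index has to be built in working memory.

An algorithm with space $S$ has $S$ words of $O(\log|D|)$ bits, so it has $|D|^{O(S)}$ *states*. Answers of full queries go to a write-only stream, at most one per step, and do not count as space. A randomized algorithm has free access to a read-only random string and is correct with probability at least $2/3$ on each input. Time and space bounds are worst-case. Our lower bounds do not depend on the instruction set.

**Definition 2.1.** An algorithm is *black-box* if it keeps annotations in at most $S$ separate registers, each holding an arbitrary semiring element, and accesses them only as follows. It may load the annotation of the row being probed, set a register to $\mathbf 0$ or $\mathbf 1$, copy a register, or apply $\oplus$ or $\otimes$ to two registers.

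The registers are not part of the state, and they do not influence which rows are probed. The plans of [8] and its 4-cycle algorithm use the semiring in this way.

## 3 Revisiting the 4-Cycle

We view a database for $Q_\square$ as a graph with one part for each variable. A *cycle* is a 4-cycle with one vertex in each part. A *wedge* is a path with two edges whose *ends* lie in opposite parts.

**Example 3.1.** For intuition, take random relations of size $N$ with all degrees $N^{3/8}$. Each part then has $N^{5/8}$ vertices. Looping over the pairs $(a_1,a_3)$ and the neighbors of $a_1$ takes time $N^{13/8}$.

Alternatively, one can visit the roughly $N^{3/2}$ cycles individually. Fix $a_1$ and a range of $N^{1/4}$ values of $A_3$. Each neighbor of $a_1$ has about one neighbor in this range, and a cycle is a collision between two of these. A birthday search finds one in $N^{1/8}$ steps, so the total is again $N^{13/8}$.

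We show that no black-box algorithm with constant space does substantially better. The hard instances are random lifts [4].

**Definition 3.2.** In the random graph $G(\Delta,u)$, each part consists of $\Delta$ *fibers* of $u$ consecutive values. Every two fibers in adjacent parts are joined by an independent, uniformly random perfect matching.

Each relation has $\Delta^2u$ tuples. Every vertex has exactly one neighbor in each fiber of an adjacent part. Hence the address of a probe specifies a vertex and a fiber, independently of the matchings, and the probe returns the neighbor of that vertex in that fiber.

**Theorem 3.3.** *Let $1\le S\le N^{1/4}$. Every randomized black-box algorithm that computes $Q_\square$ over $\mathbb N$ in space $S$, on all databases with at most $N$ tuples per relation, takes time $\tilde\Omega(N^{13/8}/S^{7/8})$. In particular, time $\tilde O(N^{3/2})$ requires space $\tilde\Omega(N^{1/7})$.*

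*Proof Sketch.* We charge each cycle to a step that multiplies two of its edges, and we examine the run at two scales. In about $u$ steps, an algorithm finds only $\tilde O(S)$ wedges that share their ends with a stored sum or with many other wedges found. This limits the first strategy of Example 3.1. In $\sqrt{uS}$ steps, it handles only $\tilde O(S)$ of the remaining cycles. This limits the second. The full proof is in Appendix B. ∎

The lower bound is close to what batching achieves.

**Theorem 3.4.** *For every $S\ge1$, a deterministic black-box algorithm computes $Q_\square$ over every commutative semiring in space $O(S)$ and time $\tilde O(|D|^{3/2}+|D|^{5/3}/S)$. It performs $O(|D|^{3/2})$ semiring operations.*

## 4 Adding Keys

With keys, a query can force an algorithm to find collisions while its polymatroid bound stays small. We use the replicated secret sharing scheme of Ito, Saito and Nishizeki [13].

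**Example 4.1.** Take four lists of $N$ items, secretly grouped into $N$ quadruples. The description of each quadruple is split into four additive shares, and its item in list $c$ determines all shares except the $c$-th. Every share is determined by three lists, so Shearer's inequality bounds the number of consistent quadruples by $N^{4/3}$. Yet one item reveals nothing about its partners. An algorithm with little memory has to find each quadruple by a birthday search, which takes $N^{3/2}$ steps in total.

We now use more lists, require $t$ items to recover a secret, and let the secrets name the items of the next level.

**Definition 4.2.** Fix integers $m\ge t\ge2$, $L\ge1$ and $d'>d\ge\binom m{t-1}$. For a growing integer $q$, put $N=q^d$ and $U=q^{d'}$. Take the complete $m$-ary tree with leaves at height $0$ and root at height $L$.

- Each node $v$ has a tuple $\mathbf X_v$ of variables, its *name*, of length $d$ for a leaf and $d'$ otherwise. The tuple $\mathbf Y_v$ lists the variables of all names in the subtree of $v$, including $\mathbf X_v$.
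- For each inner node $v$ and each set $I$ of $t-1$ of its children, the *share* $\mathbf K_{v,I}$ is a tuple of new variables as long as $\mathbf Y_v$. For a child $c$ of $v$, the tuple $\mathbf K^c$ lists the shares $\mathbf K_{v,I}$ with $c\notin I$.
- A *lookup* $\mathbf X_v\to Z$ is a pair of atoms $F(\mathbf X_v,P)$ and $F'(P,Z)$, where $F,F',P$ are new. Their keys are $\mathbf X_v$ and $P$, and their cardinality bounds are $q^{|\mathbf X_v|}$ and $q^{|\mathbf X_v|+1}$.

The full query $Q_{\rm full}$ has a lookup $\mathbf X_c\to Z$ for each non-root node $c$ and each variable $Z$ of $\mathbf K^c$. For each inner node $v$ and each position $p$, it also has a *sum atom* on the $p$-th variables of all shares of $v$ and the $p$-th variable of $\mathbf Y_v$. The share variables are its key, and its cardinality bound is $N$.

The Boolean query $Q_{\rm bool}$ has the same atoms. In addition, it has lookups from $\mathbf X_{\rm root}$ to every other variable of $\mathbf Y_{\rm root}$ and to a new variable $Z_0$, and a unary atom on $Z_0$ with cardinality bound $1$.

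Write $\gamma=m/(m-t+1)$. The next two theorems are proved in Appendix C.

**Theorem 4.3.** *Both queries have polymatroid bound at most $N^{\gamma^L}$. On legal databases, both can be evaluated in time and space $\tilde O(N^{\gamma^L})$, and $Q_{\rm bool}$ can also be evaluated in time $\tilde O(U)$ and space $O(1)$.*

**Theorem 4.4.** *Let $1\le S\le N/\log^2N$. Every randomized algorithm with space $S$ that lists the answers of $Q_{\rm full}$, or decides $Q_{\rm bool}$, on all legal databases takes time*

$$\tilde\Omega\Big(\min\big\{U,\ N\,(N/S)^{(1-1/t)L}\big\}\Big).$$

Increasing $m$ brings the polymatroid bound close to $N$ without changing the exponents of the lower bound. This has two consequences.

**Corollary 4.5.** *For every $0<\varepsilon<1$ there is a full CQ with keys that has the following property. For infinitely many $n$, there are cardinality bounds such that their sum and the polymatroid bound are both at most $n$, and every randomized algorithm that lists the answers on legal databases has $ST=\Omega(n^{2-\varepsilon})$.*

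*Proof.* Take $Q_{\rm full}$ with $L=1$ and $d'=2d$. Choose $t$, then $m$, then $d$, so that $1/t$, $\gamma-1$ and $1/d$ are at most $\varepsilon/4$. All lookups start at leaves, so the cardinality bounds sum to $O(Nq)$. We may therefore take $n=\Theta(N^{1+\varepsilon/4})$.

If $S\le N/\log^2N$, Theorem 4.4 gives $ST=\tilde\Omega(N^{2-\varepsilon/4})$. For larger $S$ the same bound holds, because the databases of Appendix C have at least $N$ answers. Finally, $n^{2-\varepsilon}=O(N^{2-\varepsilon/2})$. ∎

**Corollary 4.6.** *For all $0<\varepsilon<\alpha<1$ there is a Boolean CQ with keys and, for infinitely many $n$, cardinality bounds with sum $n$, such that the following hold on legal databases.*

1. *The polymatroid bound is at most $n^{\alpha+\varepsilon}$, and time and space $\tilde O(n^{\alpha+\varepsilon})$ suffice.*
2. *Time $\tilde O(n)$ and space $O(1)$ suffice.*
3. *Every randomized algorithm with space at most $n^{\alpha-\varepsilon}$ takes time $\Omega(n^{1-\varepsilon})$.*

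*Proof.* Take $Q_{\rm bool}$ with $t=2$ and $L\ge4/\varepsilon$. Choose $m$ with $\gamma^L\le1+\varepsilon/2$. Then choose $d'>d\ge m$ with $|d/(d'+1)-\alpha|<\varepsilon/2$ and $1/(d'+1)<\varepsilon$.

Since $n=\Theta(q^{d'+1})$, we have $n^{\alpha-\varepsilon/2}\le N\le n^{\alpha+\varepsilon/2}$ for large $q$. Theorem 4.3 gives the first two items. For the third, $(N/S)^{L/2}\ge n$, so Theorem 4.4 gives $T=\tilde\Omega(U)=\Omega(n^{1-\varepsilon})$. ∎

## 5 Revisiting the Triple $k$-Clique Conjecture

Let $k=2\ell$, and let $E$ be a weighted binary relation. For $\ell$-tuples $\mathbf a,\mathbf b$ with concatenation $(v_1,\dots,v_k)$, put $W(\mathbf a,\mathbf b)=\sum_{i<j}E(v_i,v_j)$, where missing edges have weight $\infty$. The triple $k$-clique query asks for

$$\min_{\mathbf a,\mathbf b,\mathbf c,\mathbf d}\ W(\mathbf a,\mathbf b)+W(\mathbf b,\mathbf c)+W(\mathbf c,\mathbf d).$$

It is conjectured in [8] that, for $\ell\ge2$, time $O(|E|^{k/2})$ is impossible in space $O(|E|^{k/4-\varepsilon})$.

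We use the following result [3, Thm. 2]. With $\eta=0.0005$, the min-plus product of two $p\times p$ matrices with integer entries of absolute value $p^{O(1)}$ can be computed deterministically in time $O(p^{3-\eta})$.

**Theorem 5.1.** *For every even $k\ge6$ there is an $\varepsilon>0$ such that the triple $k$-clique query with integer weights of absolute value $|E|^{O(1)}$ can be computed in time $O(|E|^{k/2})$ and space $O(|E|^{k/4-\varepsilon})$.*

*Proof.* Put $N=|E|$, $M=N^{\ell/2}$ and $\beta=\eta/(2\ell+2)$. Store $E$ in a perfect hash table of size $O(N)$. The answer is the minimum of $f(\mathbf b)+W(\mathbf b,\mathbf c)+g(\mathbf c)$, where $f(\mathbf b)=\min_{\mathbf a}W(\mathbf a,\mathbf b)$ and $g(\mathbf c)=\min_{\mathbf d}W(\mathbf c,\mathbf d)$.

One value of $f$ or $g$ is a min-weight $\ell$-clique problem with additional vertex weights. The cliques containing a vertex of degree at most $N^{1/2-\beta}$ can be enumerated in time $\tilde O(N^{1+(1/2-\beta)(\ell-2)})$. The other cliques use $p=O(N^{1/2+\beta})$ vertices. For them, fix $\ell-3$ vertices in all possible ways and use one min-plus product for the last three, replacing $\infty$ by a large integer. This takes time $O(p^{\ell-\eta})$. So one value costs $\tilde O(MN^{-\beta})$ time and space.

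Generic Join enumerates the at most $M$ cliques $\mathbf b$. Process them in batches of size $\lceil MN^{-\beta/2}\rceil$, storing $f$ on the current batch. For each batch, enumerate all cliques $\mathbf c$, compute $g(\mathbf c)$, and combine it with every stored $\mathbf b$. The time is $\tilde O(M^2N^{-\beta/2})+O(M^2)=O(M^2)$, and the space is $O(MN^{-\beta/2})$. ∎

## 6 Conclusion and Open Problems

On sorted read-only inputs, black-box algorithms need polynomial space to reach the submodular width of the 4-cycle. With keys, every algorithm may need space close to the polymatroid bound in order to run within that bound.

Three questions remain open. The first is the exact exponent for the 4-cycle in $[1/7,1/6]$. The second is whether Theorem 3.3 extends to algorithms that subtract or inspect annotations. The third is whether Theorem 4.4 survives arbitrary precomputed indexes on single relations, since our proof uses that only sort orders are available.

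## A A General Lemma

Both lower bounds use the following standard tail estimate.

**Lemma A.1.** *Consider a finite sequence of events, the $j$-th of which has probability $p_j$ conditioned on the past. If $\sum_jp_j\le\Lambda$ always holds, then at least $2\Lambda+\kappa$ of the events occur with probability at most $2^{-\kappa}$.*

*Proof.* Let $Z$ count the events that occur. The variable $2^Z/\prod_j(1+p_j)$ has expectation $1$, and its denominator is at most $e^\Lambda\le2^{2\Lambda}$. Apply Markov's inequality. ∎

## B Appendix for Section 3

### B.1 Lemmas for Theorem 3.3

Let $N$ be large and $S\le N^{1/4}$. Put

$$\Delta=\lfloor N^{3/8}S^{-1/8}\rfloor,\quad u=\lfloor(NS)^{1/4}\rfloor,\quad \mu=\Delta/u,\quad h_1=\lfloor u/8\rfloor,\quad h_2=\lfloor\sqrt{uS}\rfloor.$$

Then $\Delta^2u\le N$, $\mu=\Omega(N^{1/32})$ and $u/S=\Omega(N^{1/16})$. In particular, $h_2\le h_1$. Let $G=G(\Delta,u)$.

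**Lemma B.1.** *With probability $1-o(1)$, the following hold.*

1. *$G$ has at least $\Delta^4/4$ cycles, and every wedge lies on at most $2\mu$ of them.*
2. *For every set $V$ of at most $u/2$ vertices, the induced graph $G[V]$ has an acyclic orientation with out-degrees at most $r=2\lceil\log N\rceil$.*

*Proof.* Fix two vertices in opposite parts, and one of the other two parts. Each fiber of that part contains a common neighbor with probability $1/u$, independently. By the Chernoff bound, all these numbers of common neighbors lie in $[\mu/2,2\mu]$ with probability $1-o(1)$. This bounds the number of cycles through a wedge, and it gives at least $(\Delta u)^2\mu^2/4=\Delta^4/4$ cycles.

Put $\rho=\lceil\log N\rceil$. Any $j$ given pairs inside a set of $x\le u/2$ vertices are all edges with probability at most $(2/u)^j$. So some set of $x$ vertices spans at least $\rho x$ edges with probability at most

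$$(4N)^x\binom{\binom x2}{\rho x}\Big(\frac2u\Big)^{\rho x}\le(4N)^x\Big(\frac{ex}{\rho u}\Big)^{\rho x}\le\Big(\frac4N\Big)^x.$$

The sum over $x\ge1$ is $o(1)$. If there is no such set, repeatedly remove a vertex of minimum degree from $G[V]$ and direct its remaining edges away from it. ∎

Now fix a vertex set $V_0$ and a deterministic strategy that makes at most $h$ probes. A vertex is *seen* once it belongs to $V_0$, is specified in a probe, or is returned by one. Let $V$ be the final set of seen vertices.

A probed edge is a *tree edge* if the returned vertex had not been seen before. The tree edges form a forest. All other edges of $G[V]$, probed or not, are *surplus*.

**Lemma B.2.** *Suppose that $\nu=|V_0|+2h\le u/2$. With probability at least $1-2^{1-\kappa}$, there are at most $4\nu^2/u+\kappa$ surplus edges, and at most $4|V_0|+\kappa$ of them meet $V_0$.*

*Proof.* After the strategy ends, probe every vertex of $V$ toward every adjacent fiber, without enlarging the seen set. Call a probe *fresh* if its edge was not revealed earlier from either side.

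Every revealed edge has an endpoint in $V$, so each matching has at most $u/2$ revealed edges. A fresh probe therefore returns any given vertex with conditional probability at most $2/u$.

Each surplus edge is first revealed by a fresh probe from a seen vertex $v$ that returns an already seen vertex $w$. For a given ordered pair $(v,w)$, at most one fresh probe can do this, namely the probe from $v$ toward the fiber of $w$. There are at most $\nu^2$ ordered pairs in $V$, and at most $2|V_0|\nu$ of them meet $V_0$. Apply Lemma A.1 with $\Lambda=2\nu^2/u$, and again with $\Lambda=4|V_0|\nu/u\le2|V_0|$. ∎

**Lemma B.3.** *Fix a deterministic black-box algorithm with space $S$. There is a $\lambda=O(\log^3N)$ such that, with probability $1-o(1)$, the following holds for every state, every set $V_0$ of at most $10S$ vertices, and every $h\le h_1$. Let $V$ consist of $V_0$ and the endpoints of the edges probed in $h$ steps from that state.*

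1. *For every set $\mathcal P$ of at most $3S$ pairs from $V_0$, at most $\lambda S$ wedges of $G[V]$ have their ends in $\mathcal P$.*
2. *If $h\le h_2$, there is a set of at most $\lambda S$ wedges such that every cycle of $G[V]$ contains one of them.*

*Proof.* Both claims pass to induced subgraphs, so it suffices to treat $h=h_1$ and $h=h_2$. There are $N^{O(S)}$ choices of a state and a set $V_0$. For a sufficiently large $\kappa=O(S\log N)$, the bounds of Lemma B.2 hold for all choices at once with probability $1-o(1)$. Orient $G[V]$ as in Lemma B.1.

(1) Let $X$ consist of $V_0$ and the vertices of $V$ with at least two neighbors in $V_0$. A vertex outside $V_0$ has at most one tree edge to $V_0$, since it must be the newly seen endpoint of that edge. So each vertex of $X\setminus V_0$ has a surplus edge to $V_0$, and $|X|=O(\kappa)$.

Every wedge with ends in $\mathcal P$ has its middle vertex in $X$. At most $r^2|X|$ of these wedges have both edges directed away from the middle. At most $2r|\mathcal P|$ have an edge directed away from an end.

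(2) For $h=h_2$ there are $O(\kappa)$ surplus edges, so the cycle space of $G[V]$ has dimension $O(\kappa)$. Greedily choose cycles such that each contains an edge in none of the earlier ones. They are linearly independent, and at the end they cover all edges that lie on cycles. Hence only $O(\kappa)$ vertices lie on cycles.

Since the orientation is acyclic, every cycle contains a wedge with both edges directed away from its middle. There are $O(r^2\kappa)$ such wedges on cycles. ∎

Next, regard the annotations as indeterminates. A run of a black-box algorithm then computes a polynomial with coefficients in $\mathbb N$. We call the run *exact* if this polynomial is the sum of the monomials of all cycles. The next lemma combines parse trees [14] with the accounting of values at interval boundaries from [12].

**Lemma B.4.** *In an exact run, one can charge each cycle to a step, and give each interval $J$ of steps a set $B_J$ of at most $8S$ vertices and a set $\mathcal P_J$ of at most $2S$ pairs from $B_J$, with the following property. Let $V_J$ consist of $B_J$ and the endpoints of the edges probed in $J$. Every cycle charged to a step of $J$ either lies in $G[V_J]$ or contains a wedge of $G[V_J]$ with ends in $\mathcal P_J$.*

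*Proof.* View the register operations as the gates of a circuit. For each cycle $C$, fix a parse tree of its monomial. This tree starts at the output and follows both operands of a product, and one operand of a sum or copy. Its leaves are constants $\mathbf 1$ and loads of the four edges of $C$.

For a gate $g$ in this tree, let $C_g$ be the set of edges loaded below $g$. The *boundary* of $g$ is the set of vertices incident to both $C_g$ and $C\setminus C_g$.

The boundary does not depend on $C$. Indeed, suppose that $g$ also occurs in the tree of $C'$. Exchanging subtrees shows that $C'_g$ together with $C\setminus C_g$ is a monomial of the output, and hence a cycle. So $C'_g$ uses the same relations as $C_g$ and has the same boundary vertices.

Consider the at most $2S$ gates that occur in some parse tree and are held in registers at the start or at the end of $J$. Let $B_J$ be the union of their boundaries. Let $\mathcal P_J$ consist of those boundaries that have exactly two vertices. If a path in a parse tree joins a gate executed in $J$ to a gate executed outside $J$, then one of its links has exactly one endpoint in $J$. The lower gate of that link is one of these held gates.

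Charge $C$ to a lowest gate $g_0$ of its tree with $|C_{g_0}|\ge2$. This gate is a product whose operands carry one edge each, say $e$ and $e'$. Suppose that $g_0$ is executed in $J$. Either $e$ is loaded in $J$, or the path from $g_0$ to its load contains a held gate $g$ with $C_g=\{e\}$. In both cases the endpoints of $e$ lie in $V_J$. The same holds for $e'$.

If $e$ and $e'$ are disjoint, then $C$ lies in $G[V_J]$. Otherwise they form a wedge with ends $a,b$. Let $x$ be the fourth vertex of $C$. If $ax$ is loaded in $J$, then $x\in V_J$ and we are done.

If not, the path from $g_0$ to the load of $ax$ has a link whose lower gate is held. That link separates $e$ and $e'$ from $ax$. Depending on the side of $bx$, the boundary of the held gate is $\{a,x\}$ or $\{a,b\}$. In the first case $C$ lies in $G[V_J]$, and in the second case $\{a,b\}\in\mathcal P_J$. ∎

### B.2 Proof of Theorem 3.3

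Let the algorithm run in time $T$. On a fixed graph it can output only finitely many polynomials. Some choice of positive integer annotations distinguishes all the wrong ones from the right one, so the run is exact with probability at least $2/3$.

By averaging, fix a random string for which the run is exact with probability at least $2/3$ over $G$. Then fix a graph $G$ on which the run is exact and Lemmas B.1 and B.3 hold. Cut the run into *long* intervals of $h_1$ steps, and cut each of them into *short* intervals of $h_2$ steps. Last pieces may be shorter.

*Long intervals.* Fix a long interval $J$. Call a pair of vertices *crowded* if it is the pair of ends of more than $\lambda$ wedges of $G[V_J]$.

There are fewer than $S$ crowded pairs. Otherwise, choose $S$ of them and let $V_0$ consist of $B_J$ and their vertices. These vertices already belong to $V_J$, so the set $V$ of Lemma B.3 is still $V_J$. The chosen pairs then contradict Lemma B.3(1).

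Now apply Lemma B.3(1) in the same way to $\mathcal P_J$ together with all crowded pairs. At most $\lambda S$ wedges of $G[V_J]$ have such ends, and they lie on at most $2\mu\lambda S$ cycles. Call the other cycles charged to $J$ *ordinary*.

By Lemma B.4, an ordinary cycle lies in $G[V_J]$, and neither of its pairs of opposite vertices is crowded. Hence every wedge lies on at most $\lambda$ ordinary cycles of $J$.

*Short intervals.* Let $J'\subseteq J$ be a short interval. By Lemma B.4 and both parts of Lemma B.3, there are at most $2\lambda S$ wedges such that every cycle charged to $J'$ contains one of them. So at most $2\lambda^2S$ ordinary cycles are charged to $J'$.

Summing over all intervals gives

$$\frac{\Delta^4}4\le\Big\lceil\frac T{h_1}\Big\rceil\Big(2\mu\lambda S+\Big\lceil\frac{h_1}{h_2}\Big\rceil2\lambda^2S\Big).$$

Both terms in parentheses are $\tilde O(N^{1/8}S^{5/8})$, and $\Delta^4=\Theta(N^{3/2}S^{-1/2})$. Thus $\lceil T/h_1\rceil=\tilde\Omega(N^{11/8}S^{-9/8})$, which tends to infinity. Multiplying by $h_1=\Theta(N^{1/4}S^{1/4})$ yields $T=\tilde\Omega(N^{13/8}S^{-7/8})$. ∎

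### B.3 Proof of Theorem 3.4

Here put $N=|D|$. Degrees and adjacency lists are found by binary search. As in [7], order the vertices by degree, breaking ties by part and value, and assign each cycle to its largest vertex $v$.

Let $w\prec v$ lie in the part opposite to $v$. The cycles assigned to $v$ that pass through $w$ contribute $\Sigma_1(v,w)\otimes\Sigma_2(v,w)$. Each factor sums the wedges $w\,x\,v$ with $x\prec v$ through one of the two remaining parts.

A *sweep* is given $w$, a range of values in the opposite part, a degree class for $v$, and a threshold $\delta$. For each neighbor $x$ of $w$ with degree at most $\delta$, it scans the neighbors $v$ of $x$ in the range. For those $v$ in the degree class with $x,w\prec v$, it updates $\Sigma_1(v,w)$ or $\Sigma_2(v,w)$ in a search tree. At the end it adds all products to the result.

A sweep takes time $\tilde O(\deg w)$, plus $\tilde O(1)$ for each scanned wedge. Its space is proportional to the number of vertices $v$ updated. We use three degree classes.

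1. **$\deg v>N^{1/2}$.** There are $O(N^{1/2})$ such vertices. For each of them and each $w$, sweep the range $\{v\}$ with $\delta=\infty$. This takes time $\tilde O(N^{3/2})$ and scans $O(N^{3/2})$ wedges.

2. **$N^{1/3}<\deg v\le N^{1/2}$.** There are $O(N^{2/3})$ such vertices. In one pass, cut each part into $O(1+N^{2/3}/S)$ ranges that contain at most $S$ of them. As each range is found, sweep it for every $w$ with $\delta=N^{1/2}$. Each range costs $\tilde O(N)$ apart from the wedges. The total number of scanned wedges is at most $\sum_{\deg x\le\delta}(\deg x)^2=O(N^{3/2})$.

3. **$\deg v\le N^{1/3}$.** Take $\delta=N^{1/3}$ and consider each $w$ of degree at most $\delta$. At most $N^{2/3}$ wedges start at $w$ and have a middle vertex of degree at most $\delta$. Repeatedly sweep the shortest next range in which at least $S$ of them end, or the remainder if there is no such range. Each range contains at most $S$ distinct ends and is found by binary search in time $\tilde O(\deg w)$. There are at most $1+N^{2/3}/S$ ranges for each $w$, and $O(N^{4/3})$ wedges in total.

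The time is $\tilde O(N^{3/2}+N^{5/3}/S)$ and the space is $O(S)$. Each scanned wedge causes $O(1)$ semiring operations. ∎

## C Appendix for Section 4

### C.1 Proof of Theorem 4.3

For each node $v$ of height $j$, we compute a list of at most $N^{\gamma^j}$ candidates that contains every value of $\mathbf X_v$ in a satisfying assignment. For a leaf, take the keys of one of its relations $F$.

For an inner node $v$, apply the lookups to the list of each child $c$. This gives a relation over $\mathbf K^c$ with at most $N^{\gamma^{j-1}}$ tuples. Every share variable of $v$ occurs in $m-t+1$ of these $m$ relations. So their join has at most $N^{\gamma^j}$ tuples, and after sorting it is computed in time $\tilde O(N^{\gamma^j})$. The sum atoms map each tuple to at most one value of $\mathbf Y_v$, which contains $\mathbf X_v$.

At the root, $\mathbf Y_{\rm root}$ contains all names, and the names determine all other variables through the lookups. It remains to test each resulting assignment against all atoms.

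The same induction applies to any polymatroid $h$ that satisfies the constraints. The keys and Shearer's inequality give $h(\mathbf Y_v)\le\gamma\max_c h(\mathbf X_c)$, where $c$ ranges over the children of $v$. Hence $h(\mathrm{var}(Q))=h(\mathbf Y_{\rm root})\le\gamma^L\log N$.

In $Q_{\rm bool}$, the name $\mathbf X_{\rm root}$ determines all variables. Scanning its at most $U$ values takes time $\tilde O(U)$ and space $O(1)$. ∎

### C.2 A Lemma for Theorem 4.4

We first define the hard distribution. The variables in names and shares range over $\mathbb Z_q$, and we call the elements of $[N]$ *indices*.

For each node $v$, independently choose a uniformly random injection $x_v\colon[N]\to\mathbb Z_q^{|\mathbf X_v|}$. For a leaf this is a bijection. Let $y_v(i)$ list the names $x_w(i)$ in the subtree of $v$. For each inner node $v$ and index $i$, independently choose shares $k_{v,I}(i)$ uniformly subject to $\sum_Ik_{v,I}(i)=y_v(i)$.

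For a child $c$ of $v$, define the table $f_c$ by $f_c(x_c(i))=(k_{v,I}(i))_{I\not\ni c}$, and let it be zero on all other names. Let $f_{\rm root}$ be zero everywhere.

Each sum atom holds the graph of addition modulo $q$, which has $q^{\binom m{t-1}}\le N$ tuples. The unary atom holds $\{1\}$. For a lookup $\mathbf X_v\to Z$, let $f$ be the corresponding coordinate of $f_v$. Identify names with integers in base $q$, and set

$$F=\{(x,\ qx+f(x)):x\in\mathbb Z_q^{|\mathbf X_v|}\},\qquad F'=\{(qx+z,\ z):x\in\mathbb Z_q^{|\mathbf X_v|},\ z\in\mathbb Z_q\}.$$

This database $D$ is legal. Each index gives a different answer of $Q_{\rm full}$, and $Q_{\rm bool}$ is false.

Only the relations $F$ depend on the random choices. Since $qx+f(x)$ is strictly increasing in $x$, the order of the rows of $F$ does not depend on $f$, for any attribute order. So every probe can be answered by at most one *evaluation* $f_v(x)$, where $v$ and $x$ are determined by its address.

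We say that this evaluation *hits* the index $i$ at $v$ if $x=x_v(i)$. Writing an answer of $Q_{\rm full}$ counts as an evaluation of $f_{\rm root}$ at its root name.

**Lemma C.1.** *There is a constant $\theta>0$, depending only on the query, with the following property. Let $\log N\le\kappa=o(N)$, $h=\lfloor\theta N^{1-1/t}\kappa^{1/t}\rfloor$ and $\tau=\lfloor\theta\kappa U/N\rfloor$. Fix $1\le j\le L$ and a deterministic strategy that makes at most $\tau$ evaluations. With probability $1-2^{-\Omega(\kappa)}$, every prefix of its run that hits $\kappa$ distinct indices at height $j$ hits more than $h$ distinct indices at height $j-1$.*

*Proof.* For a node $c$ of height $j-1$, the *record* of $i$ at $c$ consists of all names and shares with index $i$ at the nodes of the subtree of $c$. Condition on the unordered set of records at each such $c$. This fixes all tables below height $j-1$, and the set of names in use at each $c$. By symmetry, the assignments $\sigma_c$ of indices to records are independent uniform bijections.

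We answer evaluations generously, reporting the index with every hit at height at least $j-1$. An index becomes *exposed* in one of two ways:

- by a *guess*, when it is hit at height at least $j$;
- by a *collision*, when it has been hit at $t$ children of one node of height $j$.

At that moment we reveal all names and shares with this index.

Consider an unexposed index $i$ and a node $v$ of height $j$. The children of $v$ at which $i$ was hit lie in some set $I$ of size $t-1$, so $k_{v,I}(i)$ is still hidden. The other shares of $i$ at $v$ are jointly uniform and independent of all names. Thus the transcript constrains the maps $\sigma_c$, and the maps $x_v$ of height at least $j$, only through the values revealed and the evaluations that missed. Conditioned on the transcript, each of these maps is therefore uniform subject to those constraints.

Stop as soon as $\kappa$ indices are exposed or $h+1$ indices have been hit at height $j-1$. Every index hit at height $j$ is exposed. So if the conclusion fails, at least $\kappa/2$ indices are exposed in the same way by the time we stop.

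*Guesses.* An evaluation at height at least $j$ hits an unexposed index with conditional probability at most $N/(U-\tau-N)\le2N/U$. These probabilities sum to at most $2\theta\kappa$. For $\theta\le1/16$, Lemma A.1 shows that $\kappa/2$ guesses occur with probability at most $2^{-\kappa/4}$.

*Collisions.* A hit on a record at $c$ whose index is still hidden receives a uniform index among those not yet revealed at $c$. We may generate these choices from independent uniform orderings of $[N]$, one for each $c$, by always taking the first index not yet revealed at $c$.

Before any such choice, at most $h+\kappa$ indices have been revealed at $c$. As $\kappa=o(h)$, the chosen index is among the first $3h$ of the ordering. So every index exposed by a collision is among the first $3h$ in the orderings of some $t$ siblings.

Let $R$ be the constant number of sets of $t$ siblings, and let $a=\lceil\kappa/(2R)\rceil$. If there are $\kappa/2$ collisions, then the prefixes of one such set have $a$ common indices. This has probability at most

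$$R\binom Na\Big(\frac{3h}N\Big)^{ta}\le R\Big(\frac{eN(3h/N)^t}a\Big)^a\le R\big(2eR(3\theta)^t\big)^a.$$

For sufficiently small $\theta$, this is at most $R\,2^{-a}=2^{-\Omega(\kappa)}$. ∎

### C.3 Proof of Theorem 4.4

We first show that the run on $D$ hits each index $i$ at the root with probability at least $1/3$ over the random string. For $Q_{\rm full}$, this holds because the answer with index $i$ must be written.

For $Q_{\rm bool}$, change $f_{\rm root}$ at the single point $x_{\rm root}(i)$, so that it returns the other names with index $i$ and $Z_0=1$. The new database is legal, and the query is true on it. The two runs coincide unless $i$ is hit at the root, while their acceptance probabilities differ by at least $1/3$.

So the expected number of indices hit at the root is at least $N/3$. We can therefore fix a random string for which, with probability at least $1/6$ over $D$, at least $N/6$ indices are hit there.

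Let $\kappa=\lceil C S\log N\rceil$ for a sufficiently large constant $C$. Then $\kappa=o(N)$. Each of the $N^{O(S)}$ states defines a strategy, so with probability $1-o(1)$ the conclusion of Lemma C.1 holds for all states and all $j$. Fix a database with both properties.

Call an interval of the run *$j$-rich* if it hits at least $\kappa$ distinct indices at height $j$. A $0$-rich interval has at least $\kappa$ steps. For $j\ge1$, a $j$-rich interval of at most $\tau$ steps hits more than $h$ distinct indices at height $j-1$. It therefore contains $\lfloor h/\kappa\rfloor$ disjoint $(j-1)$-rich intervals. By induction, every $L$-rich interval has at least $\min\{\tau,\ \kappa\lfloor h/\kappa\rfloor^L\}$ steps.

The run contains $\lfloor N/(6\kappa)\rfloor$ disjoint $L$-rich intervals. Hence

$$T=\Omega\Big(\min\big\{U,\ N\,(N/\kappa)^{(1-1/t)L}\big\}\Big),$$

and $\kappa=\tilde O(S)$ gives the theorem. ∎
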